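# The Error Floor of Decentralized Detection with Robust Information Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network detects a public hypothesis while keeping a fixed information privacy budget for every private hypothesis in a contamination set of size $\delta$. We ask how small the Bayes error can be when the number of sensors is unlimited. For small $\delta$, a trusted curator can drive the error to zero. We show that a decentralized network cannot, and we quantify its error floor as $\delta\to0$. For parallel networks, the floor is $\Theta(\delta^\kappa/\sqrt{\log(1/\delta)})$, where $\kappa$ is the largest Chernoff information per unit of pointwise leakage. Feedback can increase the exponent, but it stays below one if each sensor reports once. This barrier disappears when sensors can be asked to confirm or retract their reports. For sensors with crossover probability $p\to0$, the best exponent over all interactive protocols is $\log\log(1/p)+O(1)$.

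## I. Introduction

A service provider that collects sensor data for one inference task can often use the same data for another. Sun and Tay [1] model this as a decentralized detection problem. Each sensor sanitizes its own observation so that a fusion center can infer a public hypothesis $H$ but learns little about a private one. Since a user can rarely specify the private hypothesis exactly, privacy is required for all hypotheses in a $\delta$-contamination set around a nominal hypothesis $G^\circ$.

In this paper, we ask whether the cost of this robustness can be offset by deploying more sensors. The answer is no. Every $\delta>0$ creates an error floor, whose size depends on how the sensors may communicate.

### A. Related Work

Information privacy was introduced in [2], and contamination sets in [3]. For uniform $H$, [1, Theorem 1] bounds the Bayes error below by $1/2-\sqrt{(I(H;X\mid G^\circ)+\epsilon)/2}$. This bound does not involve $\delta$, and it is negative for large networks if $H$ and $G^\circ$ are independent. For such network sizes, [1] replaces the fixed budget $\epsilon$ by a constraint on an error exponent. We keep the budget fixed.

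The recent paper [4] studies when a distributed test can have vanishing error and vanishing leakage in total variation. The mappings that we call neutral are those of [4, Proposition 1]. Contamination is not considered there.

We reduce robust privacy to a bound on pointwise maximal leakage [5]. Testing under maximal leakage, pointwise maximal leakage and mutual information constraints is studied in [6]–[8], and the role of interaction under local differential privacy in [9]. These works constrain each sample, so more samples give a smaller error. Here, a single budget covers the whole network.

Our parallel exponent is analogous to the Chernoff information per bit of [10]. In the one-message feedback architectures of [11], feedback does not improve the error exponent when the fusion center remembers all messages. Under robust privacy, feedback can improve it.

Several of our tools have precedents. The change of measure for sequential networks adapts the tilting method of adaptive channel discrimination [12]. Separately convex or concave functions are used to bound interactive protocols in [13], [14]. That later randomized responses can cancel earlier leakage is exploited in [15]. Our retraction protocol resembles the staircase constructions of [16].

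### B. Our Contributions

1. For parallel networks, we determine the error floor up to a constant factor. It is attained by $\Theta(\log(1/\delta))$ sensors using a common mapping.
2. For sequential networks, we bound the exponent of the floor by a single-letter quantity $\sigma<1$. The bound is attained if the likelihood ratio for $H$ is independent of $G^\circ$ given $H$.
3. For arbitrary interactive networks with log-likelihood ratios bounded by $b\ge1$, we show that the exponent is at most $\log b+2$. For symmetric sensors and large $b$, we give a protocol that achieves at least $\log b-4$.

Section II presents the model, and Section III restates the privacy constraint. Section IV contains the main results, Section V gives examples, and Section VI concludes.

*Notations:* Logarithms are natural, $y^\pm=\max\{\pm y,0\}$, and $L=\log(1/\delta)$. For a probability mass function (pmf) $P$, we write $Pf=\sum_xP(x)f(x)$. Implied constants may depend on the observation model and on $\epsilon$, but not on $\delta$ or the network.

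## II. Problem Formulation

Let $(H,G^\circ)\in\{0,1\}^2$ have prior $\pi$, with $\pi_*=\min\pi(h,g)>0$. Given $(H,G^\circ)=(h,g)$, the observations $X_1,\dots,X_s$ are i.i.d. with pmf $P_{hg}$ on a finite set $\mathcal X$. We assume that $a=\min_{h,g,x}P_{hg}(x)>0$, and we abbreviate $P_h=P_{h0}$.

### A. Network Architectures

A *local mapping* is a channel $q$ from $\mathcal X$ to any finite alphabet. Its *columns* are the functions $q(z\mid\cdot)$. Zero columns are discarded.

An *interactive network* is a finite protocol tree. At each internal node, a specified sensor applies a specified local mapping to its observation and broadcasts the output. The fusion center sees the whole transcript $\mathbf z$. The network is *sequential* if each sensor reports at most once. It is *parallel* if each sensor $t$ reports once using a fixed mapping $q_t$, as in [1].

In all cases, the probability of a transcript factors as
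$$Q(\mathbf z\mid\mathbf x)=\prod_{t=1}^s f_t(x_t),\tag{1}$$
where $f_t$ is the product of the columns reported by sensor $t$. The same holds for partial transcripts. We consider only transcripts of positive probability.

### B. Uncertainty Set and Error Floor

Following [1], the uncertainty set consists of all binary $G$ with a positive prior and
$$p_{X|G}(\cdot\mid g)=(1-\delta)p_{X|G^\circ}(\cdot\mid g)+\delta F_g,$$
where $F_0,F_1$ are arbitrary pmfs on $\mathcal X^s$.

**Definition 1.** A channel $Q$ is *private* if $e^{-\epsilon}\le p_{Z|G}(\mathbf z\mid g)/p_Z(\mathbf z)\le e^\epsilon$ for all such $G$ and all $g,\mathbf z$. The *error floors* $\mathcal E_{\rm par}(\delta)\ge\mathcal E_{\rm seq}(\delta)\ge\mathcal E_{\rm int}(\delta)$ are the infima of the nominal Bayes error for $H$, over all $s$ and all private networks of the respective type.

As in [1, Theorem 1], the marginal $p_Z$ is computed from the prior and conditional laws of $G$. Since this prior is arbitrary, privacy is equivalent to
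$$p_{Z|G}(\mathbf z\mid g)\le e^\epsilon p_{Z|G}(\mathbf z\mid1-g)\quad\text{for all }G,g,\mathbf z.\tag{2}$$

We make two assumptions.

- **(A1)** $\epsilon>\epsilon_0:=\max_h|\log(\pi(h\mid0)/\pi(h\mid1))|$.
- **(A2)** $P_{00}-P_{10}$ is not in the span of $P_{00}-P_{01}$ and $P_{10}-P_{11}$.

By (2), $\epsilon\ge\epsilon_0$ is necessary for vanishing error even with a trusted curator. Assumption (A2) holds generically when $|\mathcal X|\ge4$.

Let $V=\{f:P_{h0}f=P_{h1}f,\ h=0,1\}$. A local mapping is *neutral* if its columns lie in $V$. It is *informative* if $P_0f\ne P_1f$ for some column $f$. By (A2), some $v\in V$ has $P_0v\ne P_1v$. For small $\eta>0$, the columns $1/2\pm\eta v$ then define an informative neutral mapping.

## III. The Privacy Constraint as a Leakage Budget

For a channel $Q$ on $\mathcal X^s$, let $P_{hg}(\mathbf z)$ be the output law given $(h,g)$, and define
$$M(\mathbf z)=\max_{\mathbf x}Q(\mathbf z\mid\mathbf x),\qquad K_h(\mathbf z)=\log\frac{M(\mathbf z)}{P_h(\mathbf z)},\qquad \ell(\mathbf z)=\log\frac{P_1(\mathbf z)}{P_0(\mathbf z)}.$$
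Thus $K_h$ is the pointwise maximal leakage under $P_h$, and $K_0-K_1=\ell$. We use the same notation for a single local mapping.

Call $Q$ neutral if $P_{h0}(\mathbf z)=P_{h1}(\mathbf z)$ for all $h,\mathbf z$. Let
$$\Omega=\sum_{\mathbf z}\min\{P_0(\mathbf z),P_1(\mathbf z)\}.$$
The Bayes error is at least $\pi_*\Omega$. It is at most $\Omega$ if $Q$ is neutral.

**Lemma 1.** *Let $D=e^\epsilon/\pi_*$ and $C_0=\log\frac{2}{\pi_*(e^\epsilon-e^{\epsilon_0})}$. If $Q$ is private, then for all $\mathbf z$ and $g$,*
$$\max_hP_{hg}(\mathbf z)\le D\max_hP_{h,1-g}(\mathbf z),\tag{3}$$
$$\min_hK_h(\mathbf z)\le L+\epsilon.\tag{4}$$
*Conversely, if $\delta\le1/2$, a neutral $Q$ with $\min_hK_h(\mathbf z)\le L-C_0$ for all $\mathbf z$ is private.*

*Proof:* Let $p_g=\sum_h\pi(h\mid g)P_{hg}(\mathbf z)$, so that $\pi_*\max_hP_{hg}(\mathbf z)\le p_g\le\max_hP_{hg}(\mathbf z)$. Taking $G=G^\circ$ in (2) gives (3). Next, let $F_1$ be a point mass at a maximizer of $Q(\mathbf z\mid\cdot)$, and let $F_0$ be the nominal law. Then (2) gives $\delta M(\mathbf z)\le e^\epsilon p_0$, which implies (4).

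For the converse, neutrality gives $p_g\le e^{\epsilon_0}p_{1-g}$. The leakage bound gives $\delta M(\mathbf z)\le(e^\epsilon-e^{\epsilon_0})p_{1-g}/2$. Hence $(1-\delta)p_g+\delta M(\mathbf z)\le e^\epsilon(1-\delta)p_{1-g}$, which implies (2). ∎

**Remark 1.** A trusted curator has no error floor for small $\delta$. It can apply an informative neutral mapping to every observation and publish only the Bayes decision. This channel is neutral, and its error vanishes as $s\to\infty$. For large $s$, it has $\min_hK_h\le\log2$.

For a nonzero $f\ge0$, let $r(f)=1-\min f/\max f$. Since $a^{r}\le1-(1-a)r\le P_{hg}f/\max f\le1-ar$, we have
$$a\,r(f)\le\log\frac{\max f}{P_{hg}f}\le r(f)\log\frac1a.\tag{5}$$
In particular, $|\log(P_{hg}f/P_{h'g'}f)|\le r(f)\log(1/a)$. By (1), $K_h$ is a sum over sensors. Hence every transcript of a private network satisfies
$$\sum_tr(f_t)\le(L+\epsilon)/a.\tag{6}$$

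## IV. Error Floors and Privacy Mapping Design

### A. Parallel Networks

For a local mapping $q$, define its Chernoff information and its leakage cost by
$$C(q)=-\min_{u\in[0,1]}\log\sum_zP_0(z)^{1-u}P_1(z)^u,$$
$$\Lambda(q)=\min_{\lambda\in[0,1]}\max_z\big[(1-\lambda)K_0(z)+\lambda K_1(z)\big].$$
Let $\kappa$ be the supremum of $C(q)/\Lambda(q)$ over informative neutral mappings.

**Proposition 1.** *We have $0<\kappa<\infty$, and $\kappa$ is attained by a mapping $q^*$ with at most $|\mathcal X|$ outputs.*

*Proof:* Let $r(q)$ be the largest $r(f)$ over the columns of $q$. By (5), $a\,r(q)\le\Lambda(q)\le\log(1/a)$. The logarithm in the definition of $C(q)$ vanishes at $u=0,1$ and has second derivative at most $\max_z\ell(z)^2$. Therefore $C(q)=O(\Lambda(q)^2)$ and $\kappa<\infty$. Positivity follows from (A2).

Fix $q$, with columns $f_z$ and optimal $u$. Minimize $\sum_z\nu_zP_0(z)^{1-u}P_1(z)^u$ over the polytope $\{\nu\ge0:\sum_z\nu_zf_z=1\}$. An optimal vertex has at most $|\mathcal X|$ nonzero entries. The columns $\nu_zf_z$ define a neutral mapping with no smaller $C$ and no larger $\Lambda$.

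We may thus choose a convergent maximizing sequence. Since $C=O(\Lambda^2)$, both $\Lambda$ and $C$ stay bounded away from zero along it. As $C$ is continuous and $\Lambda$ is lower semicontinuous, the limit attains $\kappa$. ∎

**Theorem 1.** *As $\delta\to0$,*
$$\mathcal E_{\rm par}(\delta)=\Theta\!\left(\frac{\delta^\kappa}{\sqrt{\log(1/\delta)}}\right).$$
*This order is attained by $\lfloor(L-C_0)/\Lambda(q^*)\rfloor$ sensors that all use $q^*$.*

*Proof:* See Appendix A. ∎

The lower bound allows mappings that are not neutral and that depend on $t$, $s$ and $\delta$. Since $\kappa$ does not depend on $\epsilon$, changing the budget within $(\epsilon_0,\infty)$ changes the floor only by a constant factor.

### B. Sequential Networks

For a local mapping $q$, $\gamma\in[0,1]$ and $\beta\in\mathbb R$, let
$$S_q(\gamma,\beta)=\sum_zM(z)^\gamma P_0(z)^{1-\gamma-\beta}P_1(z)^\beta.$$
Let $\sigma$ be the least $\gamma$ such that $S_q(\gamma,\beta)\ge1$ for all $q$ and $\beta$. A *subset mapping* has columns $\nu_A1_A$, indexed by nonempty sets $A\subseteq\mathcal X$.

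**Proposition 2.** *In the definition of $\sigma$, it suffices to consider $\beta\in[0,1-\gamma]$ and subset mappings. Moreover,*
$$\sigma\le1-\frac1{|\mathcal X|\log(1/a)}<1.$$

*Proof:* If $\beta<0$, use $M\ge P_0$. If $\beta>1-\gamma$, use $M\ge P_1$. In both cases, $S_q\ge\sum_zP_0(z)^{1-u}P_1(z)^u$ for some $u\notin[0,1]$. By Jensen's inequality, this is at least one, and strictly larger if $q$ is informative.

For $\beta\in[0,1-\gamma]$, the function $F(f)=(P_0f)^{1-\gamma-\beta}(P_1f)^\beta$ is concave. A column $f$ with maximum $M$ therefore contributes
$$MF(f/M)\ge\int_0^MF(1_{\{f>\tau\}})\,d\tau.\tag{7}$$
Splitting every column into its level sets thus gives a subset mapping with no larger $S_q$.

Finally, suppose that $a^{1-\gamma}=e^{-1/|\mathcal X|}$. For nonempty $A\ne\mathcal X$, we have $F(1_A)\ge1-1/|\mathcal X|\ge|A|/|\mathcal X|$, while $F(1_{\mathcal X})=1$. Hence $\sum_A\nu_AF(1_A)\ge\sum_A\nu_A|A|/|\mathcal X|=1$. ∎

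**Theorem 2.** *As $\delta\to0$, we have $\mathcal E_{\rm seq}(\delta)\ge\delta^\sigma e^{-O(\sqrt L)}$. If the likelihood ratio $T=P_1(X_1)/P_0(X_1)$ is independent of $G^\circ$ given $H$, then*
$$\mathcal E_{\rm seq}(\delta)=\delta^{\sigma+o(1)},$$
*and the only feedback needed is a signal to stop.*

*Proof:* See Appendix B. ∎

It follows that $\kappa\le\sigma<1$. However accurate the sensors are, if each reports only once, then the ratio of the error to $\delta$ tends to infinity.

### C. Interactive Networks

Let $b=\max\{1,\max_x|\log(P_1(x)/P_0(x))|\}$.

In the *symmetric model*, $X_t=(Y_t,Y_t')$ has conditionally independent components. The bit $Y_t$ differs from $H$ with probability $p<1/2$, whatever the values of $H$ and $G^\circ$. The component $Y'_t$ has a positive pmf that depends only on $G^\circ$. For small $p$, we have $b=\log((1-p)/p)$.

**Theorem 3.**

*(i) For every $\delta\in(0,1)$, we have $\mathcal E_{\rm int}(\delta)>0$. As $\delta\to0$,*
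$$\mathcal E_{\rm int}(\delta)\ge\delta^{\,2+\log b}\,e^{-O(\sqrt L)}.$$

*(ii) There is an absolute constant $p_0>0$ such that, in the symmetric model with $p<p_0$,*
$$\log b-4\le\liminf_{\delta\to0}\frac{\log\mathcal E_{\rm int}(\delta)}{\log\delta}\le\limsup_{\delta\to0}\frac{\log\mathcal E_{\rm int}(\delta)}{\log\delta}\le\log b+2.$$

*Proof:* See Appendices C and D. ∎

The gain comes from retraction. A sensor first makes a noisy claim about its bit. When challenged, it either strengthens the claim or sends a message that cancels it exactly. A retracted claim contributes no leakage, so its share of the budget can be reused. Yet retractions are improbable under both hypotheses, so transcripts with many of them contribute little to the error.

## V. Examples

Consider the symmetric model. By the averaging argument in Appendix B, $\sigma$ can be computed from $Y_t$ alone. On a binary alphabet, every subset mapping is a mixture of the trivial mapping and the identity. For the identity, $\min_\beta S_q=2(p(1-p))^{(1-\gamma)/2}$, which determines $\sigma$. The ratio $C/\Lambda$ of the identity has the same value, so
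$$\kappa=\sigma=1-\frac{\log4}{\log\frac1{p(1-p)}}.$$
This is about $0.42$ for $p=0.1$ and $0.70$ for $p=0.01$. By Theorem 3, repeated reporting improves the exponent by a factor that is unbounded as $p\to0$, although it grows very slowly.

For sensors that raise rare alarms, a stop signal already improves the exponent.

**Proposition 3.** *Let $\mathcal X=\{0,1\}$ and $P_{h0}=P_{h1}$, with $P_0(1)$ and $P_1(1)$ distinct and less than $1/2$. Then $\kappa<\sigma$.*

*Proof:* Let $u$ and $\lambda$ be optimal for $q^*$, and let $\beta=u-\kappa\lambda$. For every output $z$,
$$M(z)\le e^{\Lambda(q^*)}P_0(z)^{1-\lambda}P_1(z)^\lambda.\tag{8}$$
Hence $S_{q^*}(\kappa,\beta)\le e^{\kappa\Lambda(q^*)-C(q^*)}=1$.

Suppose that $\kappa=\sigma$. Then $S_{q^*}(\kappa,\beta)=1$. By the proof of Proposition 2, $\beta\in[0,1-\kappa]$, and both (7) and (8) are equalities for every column. Since $0<\kappa<1$, $F$ is strictly concave on each segment joining the indicator of a symbol to the constant $1$. Every column is therefore a multiple of an indicator.

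Equality in (8) excludes constant columns, so both singletons occur. It then forces $P_0(x)^{1-\lambda}P_1(x)^\lambda$ to be the same for both $x$. But this quantity exceeds $1/2$ at $x=0$ and is less than $1/2$ at $x=1$. ∎

## VI. Conclusion

Robust information privacy imposes a total leakage budget of $\log(1/\delta)+O(1)$ on a network, and hence an error floor that additional sensors cannot remove. We found the order of this floor for parallel networks. We also showed that its exponent is below one when each sensor reports once, and that with repeated reports its largest possible value is $\log b+O(1)$.

Two questions remain open. Without the independence condition in Theorem 2, we have only placed the sequential exponent in $[\kappa,\sigma]$. For interactive networks, the additive constant in Theorem 3 and the exact exponent for a given observation model are undetermined.

## Appendix A: Proof of Theorem 1

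We use the Berry–Esseen theorem in the following form. If independent centered variables are bounded by $B$ and have total variance $v^2>0$, then the distribution function of their sum is within $B/v$ of that of $N(0,v^2)$.

Consider a parallel network whose transcript laws $P_0$ and $P_1$ differ. Let $u\in(0,1)$ minimize $\sum_{\mathbf z}P_0^{1-u}P_1^u$, and denote the minimum by $e^{-\bar C}$. Let $R=e^{\bar C}P_0^{1-u}P_1^u$. Then $R$ is a product measure, $\mathbb E_R\ell=0$, and $\bar C\le\sum_tC(q_t)$. Furthermore,
$$\Omega=e^{-\bar C}\,\mathbb E_R\min\{e^{-u\ell},e^{(1-u)\ell}\}.\tag{9}$$

*Upper bound.* Let $n=\lfloor(L-C_0)/\Lambda(q^*)\rfloor$ sensors use $q^*$. Then $\min_hK_h\le n\Lambda(q^*)$, so the network is private by Lemma 1. Here $u$ does not depend on $n$, and $\bar C=\kappa L-O(1)$. By Berry–Esseen, $\ell$ lies in any unit interval with $R$-probability $O(n^{-1/2})$. Summing over unit intervals in (9) gives $\Omega=O(\delta^\kappa/\sqrt L)$.

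*Lower bound.* Let $\delta$ be small, and take any private parallel network. We may assume that its error is at most $\delta^\kappa$.

*Step 1: The mappings are nearly neutral in total.* Let
$$\eta_t=\max_{h,z_t}\left|\log\frac{P_{h0}(z_t)}{P_{h1}(z_t)}\right|.$$
We show that $\sum_t\eta_t=O(1)$.

The region where the fusion center decides $0$ has probability at least $1/2$ under $P_{00}$. It has probability at most $\delta^\kappa/\pi_*$ under each $P_{1g}$. It therefore contains a $\mathbf z^*$ with
$$P_{10}(\mathbf z^*)+P_{11}(\mathbf z^*)\le(4\delta^\kappa/\pi_*)P_{00}(\mathbf z^*).$$
For small $\delta$, (3) then forces $P_{00}(\mathbf z^*)\le DP_{01}(\mathbf z^*)$. Hence $\log(P_{0g}(\mathbf z^*)/P_{1g}(\mathbf z^*))\ge\kappa L/2$ for both $g$.

Every combination of messages is a transcript, so (6) gives $\sum_tr(q_t)=O(L)$. Since $r(q_t)\le1$, we can split the sensors into $O(1)$ blocks, each satisfying $2\log(1/a)\sum_t r(q_t)\le\kappa L/2$.

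Let $\mathbf z$ agree with $\mathbf z^*$ outside one block. By (5), we still have $P_{0g}(\mathbf z)\ge P_{1g}(\mathbf z)$ for both $g$. Then (3) gives $|\log(P_{00}(\mathbf z)/P_{01}(\mathbf z))|\le\log D$. Consequently, the oscillations of the functions $\log(P_{00}(z_t)/P_{01}(z_t))$ sum to at most $2\log D$ over the block.

The logarithm of a ratio of pmfs takes both nonnegative and nonpositive values, so its absolute value is at most its oscillation. Summing over blocks, and repeating the argument for $h=1$, proves the claim.

*Step 2: Reduction to neutral mappings.* Let $\Pi$ be the orthogonal projection onto $V$, and note that $\Pi1=1$. There is a constant $B_1$ such that $\|f-\Pi f\|_\infty\le B_1\max_h|P_{h0}f-P_{h1}f|$ for all $f$. For a column $f_z$ of $q_t$, the right side is at most $B_1\eta_tM(z)$. Let
$$\tilde f_z=\Pi f_z+B_1\eta_tM(z)\in V.$$
Then $f_z\le\tilde f_z\le f_z+2B_1\eta_tM(z)$.

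Since $\sum_zM(z)\le|\mathcal X|$, the sum $\sum_z\tilde f_z$ is a constant function with value $1+O(\eta_t)$. Dividing by it gives a neutral mapping. As $M(z)\le P_h(z)/a$, each of $M(z)$, $P_0(z)$ and $P_1(z)$ changes by a factor $e^{O(\eta_t)}$.

By Step 1, replacing all mappings in this way changes $\Omega$ by a bounded factor and each $K_h$ by $O(1)$. We may thus assume that every $q_t$ is neutral and that $\min_hK_h\le L+O(1)$.

*Step 3: The costs add.* Let $\lambda\in[0,1]$ minimize
$$\Phi(\lambda)=\max_{\mathbf z}\big[(1-\lambda)K_0(\mathbf z)+\lambda K_1(\mathbf z)\big].$$
The maximizing transcripts form a product set. If $0<\lambda<1$, this set contains a transcript with $K_1\ge K_0$ and one with $K_1\le K_0$. Moving between them one message at a time gives a maximizer with $|K_1-K_0|\le2\log(1/a)$.

If $\lambda=0$, some maximizer has $K_1\ge K_0$, and the case $\lambda=1$ is symmetric. In all cases,
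$$\sum_t\Lambda(q_t)\le\Phi(\lambda)\le L+O(1).$$

*Step 4: The error.* If the transcript laws coincide, then $\Omega=1$. Otherwise (9) applies, with $\bar C\le\kappa L+O(1)$. Under $R$, the centered summands of $\ell$ are bounded by $B=2\log(1/a)$. By (5) and Step 3, their total variance is $v^2=O(L)$.

If $v<15B$, Chebyshev's inequality gives $R(|\ell|\le30B)\ge3/4$. If $v\ge15B$, Berry–Esseen gives $R(|\ell|\le30B)\ge3B/v-2B/v=B/v$. In either case, (9) yields $\Omega\ge c\,\delta^\kappa/\sqrt L$ for a constant $c>0$. ∎

## Appendix B: Proof of Theorem 2

*Lower bound.* Consider a node of a private sequential network, with mapping $q$. Choose $\beta$ to minimize $S_q(\sigma,\beta)$. A minimizer exists because $\ell(z)$ either takes both signs or vanishes identically. Define
$$R(z)=\frac{M(z)^\sigma P_0(z)^{1-\sigma-\beta}P_1(z)^\beta}{S_q(\sigma,\beta)}.$$
Optimality of $\beta$ gives $\sum_zR(z)\ell(z)=0$. Since $S_q(\sigma,\beta)\ge1$, we also have $\log(R(z)/P_0(z))\le\sigma K_0(z)+\beta\ell(z)$.

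These transition probabilities define a law $R$ on transcripts. Each report comes from a new sensor, so $K_0$, $\ell$ and $\log P_0$ are sums over the reports. Under $R$, the partial sums of $\ell$ form a martingale. Hence (5) and (6) give $\mathbb E_R\ell^2=O(L)$. By (4), $K_0\le L+\epsilon+|\ell|$, so
$$\mathbb E_R\log(R/P_0)\le\sigma\,\mathbb E_RK_0\le\sigma L+O(\sqrt L).$$
Jensen's inequality now gives
$$\Omega\ge\mathbb E_R\big[(P_0/R)e^{-|\ell|}\big]\ge e^{-\sigma L-O(\sqrt L)}.$$

*Upper bound.* Fix $0\le\gamma<\sigma$, and choose $q,\beta$ with $S_q(\gamma,\beta)<1$. Necessarily $\beta\in[0,1-\gamma]$.

Replace each column $f$ by $\mathbb E_{P_0}[f\mid T]$. This preserves $P_0f$ and $P_1f$ and does not increase $\max f$, so it does not increase $S_q$. The new mapping depends only on $T$ and is therefore neutral. A constant column contributes exactly its value to $S_q$. We can thus delete the constant columns and renormalize, while keeping $S_q<1$.

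By (5), each report now increases both $K_0$ and $K_1$ by at least a positive constant and at most $\log(1/a)$. Let new sensors report using $q$ until $\min_hK_h\ge L-C_0-\log(1/a)$. This protocol is finite, and it is private by Lemma 1. Induction on the tree gives
$$1\ge\sum_{\mathbf z}M^\gamma P_0^{1-\gamma-\beta}P_1^\beta\ge\sum_{\mathbf z}M^\gamma\min\{P_0,P_1\}^{1-\gamma}\ge e^{\gamma L-O(1)}\,\Omega.$$
Letting $\gamma\uparrow\sigma$ completes the proof. ∎

## Appendix C: Proof of Theorem 3(i)

At any node, let $\ell_t=\log(P_1f_t/P_0f_t)\in[-b,b]$, with $f_t$ as in (1). Let $A^\pm=\sum_t\ell_t^\pm$, so that $\ell=A^+-A^-$.

Since $\max f_t\ge\max_hP_hf_t$, we have $K_0\ge A^+$ and $K_1\ge A^-$. Write $L'=L+\epsilon$. By (4), every leaf satisfies $\min\{A^+,A^-\}\le L'$. Therefore, at a leaf,
$$A^+>L'\quad\Longrightarrow\quad P_1(\mathbf z)\ge P_0(\mathbf z).\tag{10}$$
We show that once $A^+$ is sufficiently above $L'$, no protocol can reliably bring it back.

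Set $\rho=1+\log b$ and $m=L'+2b\sqrt{\rho L'+1}$. Let $\psi(y)=y^2$ for $0\le y\le1$, and $\psi(y)=y(1+\log y)$ for $y\ge1$. Then $\psi$ is continuously differentiable, and $0\le\psi(y)\le\rho y$ on $[0,b]$. Define
$$\Psi=\max_{I\subseteq\{1,\dots,s\}}\left[\sum_{t\in I}\psi(\ell_t^+)-\frac1{4b^2}\Big(\sum_{t\in I}\ell_t^+-m\Big)^2\right].$$

**Lemma 2.** *With the other coordinates fixed, $e^\Psi$ is a convex function of $e^{\ell_t}$ for $\ell_t\in[-b,b]$.*

*Proof:* A continuous function on an interval is convex if, at each interior point, it is touched from below by a function that is convex near that point. Indeed, if it were not convex, then subtracting a suitable affine function and adding a small strictly convex quadratic would produce an interior maximum. The correspondingly modified touching function would be strictly convex and have a local maximum, which is impossible.

Fix an interior point $\ell_t=y_0$ and a maximizing set $I$. If $y_0\le0$, we may take $t\notin I$. Whenever $t\notin I$, a constant touches $e^\Psi$ from below.

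Otherwise, $y_0>0$, and $\Psi$ is touched from below by
$$\varphi(y)=\text{const}+\psi(y)-\frac{(y+d)^2}{4b^2},\qquad d=\sum_{j\in I\setminus\{t\}}\ell_j^+-m.$$
Comparing $I$ with $I\setminus\{t\}$ gives $\psi(y_0)\ge(y_0^2+2y_0d)/(4b^2)$. Hence
$$\varphi'(y_0)\ge\psi'(y_0)-\frac{\psi(y_0)}{y_0}-\frac{y_0}{4b^2}.\tag{11}$$

The second derivative of $e^\varphi$ with respect to $e^y$ has the sign of $\varphi''+\varphi'^2-\varphi'$. We check that this is positive at $y_0$.

- If $y_0<1$, then $\varphi''\ge3/2$, while $\varphi'^2-\varphi'\ge-1/4$.
- If $y_0>1$, then $\varphi''=1/y_0-1/(2b^2)\ge1/(2b)$. By (11), $\varphi'^2-\varphi'\ge\varphi'-1\ge-1/(4b)$.

At $y_0=1$, these computations apply to the two one-sided second derivatives. Thus $e^\varphi$ is convex in $e^y$ near $y_0$. ∎

When sensor $t$ reports, only $\ell_t$ changes, and the conditional mean of $e^{\ell_t}$ under $P_0$ is preserved. By Lemma 2, $e^\Psi$ is a $P_0$-submartingale. We need three bounds on $\Psi$.

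1. At every node, $\Psi\le\max_x[\rho x-(x-m)^2/(4b^2)]=\rho m+\rho^2b^2$.
2. If $A^+\le L'$, then $\Psi\le\rho L'-(m-L')^2/(4b^2)=-1$.
3. If $m\le A^+\le m+b$, then taking all sensors in $I$ gives $\Psi\ge-1/4$.

Let $v$ be the first node on its path with $A^+\ge m$. Then $A^+\le m+b$ at $v$. The submartingale inequality gives
$$e^{-1/4}\le e^{-1}+e^{\rho m+\rho^2b^2}\,P_0(A^+>L'\text{ at the leaf}\mid v).$$
We also have $P_0(v)\ge e^{-m-b}P_1(v)$ and $e^{-1/4}-e^{-1}>1/3$. By (10), the leaves below $v$ contribute at least
$$\tfrac13e^{-(1+\rho)m-\rho^2b^2-b}P_1(v)$$
to $\Omega$.

A leaf whose path never reaches $A^+\ge m$ contributes at least $e^{-m}P_1(\mathbf z)$. These leaves and the nodes $v$ have total $P_1$-probability one. Therefore
$$\mathcal E_{\rm int}(\delta)\ge\frac{\pi_*}3e^{-(1+\rho)m-\rho^2b^2-b}>0.$$
Since $1+\rho=2+\log b$ and $m=L+O(\sqrt L)$, part (i) follows. ∎

## Appendix D: Proof of Theorem 3(ii)

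The last inequality follows from part (i). For the first, we construct a protocol that uses only the bits $Y_t$, and is therefore neutral.

*Local mappings.* A sensor *stands by $h$ at level $k$* if its factor in (1) satisfies $f_t(h)=e^{4k}f_t(1-h)$. A new sensor is *opened* by reporting its bit through a binary symmetric channel with crossover probability $1/(1+e^4)$. It then stands by the reported value at level $1$.

A sensor standing by $h$ at level $k$ can be *challenged*. Let
$$\alpha_k=\frac{e^{4k}-1}{e^{4k}-e^{-4}}\in(0,1).$$
The sensor *confirms* with probability $\alpha_k$ if $Y_t=h$, and with probability $e^{-4}\alpha_k$ otherwise. Confirmation raises its level to $k+1$.

If it does not confirm, it *retracts* and is never used again. Since $e^{4k}(1-\alpha_k)=1-e^{-4}\alpha_k$, its factor $f_t$ is then constant, with value at most $e^{-4k}$.

*Schedule.* Let $J=\lfloor b/4\rfloor$. Define $w(0)=0$ and $w(k)=4k-\log(16k(k+1))$ for $k\ge1$. The sequence $w$ is increasing, and $w(1)>1/2$. Let
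$$\Gamma=\sum_{k=1}^J\frac{w(k)-w(k-1)}k.$$
Let $k_t$ be the highest level reached by sensor $t$, and let $W=\sum_tw(k_t)$. Let $B_h$ be the sum of the levels of the sensors currently standing by $h$.

For a positive integer $n$, repeat the following step until $W\ge n\Gamma$:

> If $B_h\ge n$ for some $h$, challenge a sensor of lowest level among those standing by $h$, breaking ties by index. Otherwise, open a new sensor.

An opening occurs only when both sums are below $n$, and it changes only one of them. A challenge changes only a sum that is at least $n$. Hence, at all times,
$$\min\{B_0,B_1\}<n.\tag{12}$$

No sensor is challenged at level $J$. To see this, suppose that one standing by $h$ is about to be. For each $k\le J$, consider the first time that a level-$k$ sensor standing by $h$ was selected. At that time, all sensors standing by $h$ had level exactly $k$, so there were at least $n/k$ of them. Therefore
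$$W\ge\sum_{k=1}^J\big(w(k)-w(k-1)\big)\,|\{t:k_t\ge k\}|\ge n\Gamma,$$
and the protocol has already stopped.

Each opening increases $W$ by more than $1/2$. At most $2n\Gamma+1$ sensors are therefore opened, and the protocol is finite.

*Privacy.* A sensor that has retracted contributes nothing to $K_h$. A sensor standing by $h$ contributes at most $-\log(1-p)\le2p$. A sensor standing by $1-h$ at level $k$ contributes at most $4k$. By (12), for small $p$,
$$\min_hK_h\le4n+2p(2n\Gamma+1)\le4n(1+p\Gamma)+1.$$
By Lemma 1, the protocol is private if we take
$$n=\left\lfloor\frac{L-C_0-1}{4(1+p\Gamma)}\right\rfloor.$$

*Error.* At a leaf, choose $h$ with $B_h<n$. An opened sensor that is not standing by $h$ satisfies $P_hf_t\le e^{-4k_t}+p\le2e^{-4k_t}$, because $p\le e^{-4J}$. For the other sensors, we use $P_hf_t\le1$. Taking products over the opened sensors gives
$$\min\{P_0(\mathbf z),P_1(\mathbf z)\}\le e^{4n}\prod_t2e^{-4k_t}=e^{4n-W}\prod_t\frac1{8k_t(k_t+1)}.$$

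The schedule is deterministic. A transcript is therefore determined by a list giving, for each opened sensor, its claimed value, its level $k_t$, and whether it retracted. For one sensor, the weights $1/(8k(k+1))$ of all possible entries sum to at most $1/2$. The last product thus sums to at most $\sum_{j\ge1}2^{-j}=1$ over all transcripts. Since $W\ge n\Gamma$ at every leaf, $\Omega\le e^{-n(\Gamma-4)}$. Hence
$$\liminf_{\delta\to0}\frac{\log\mathcal E_{\rm int}(\delta)}{\log\delta}\ge\frac{\Gamma/4-1}{1+p\Gamma}.\tag{13}$$

Finally, using $\log\frac{k+1}{k-1}\le\frac2{k-1}$ and $\sum_{k\le J}1/k\ge\log(J+1)$, we obtain
$$\Gamma=4\sum_{k=1}^J\frac1k-\log32-\sum_{k=2}^J\frac1k\log\frac{k+1}{k-1}\ge4\log\frac b4-\log32-2.$$
Thus $\Gamma/4-1\ge\log b-3.8$. Also $\Gamma\le4J\le b$, so $p\Gamma\le be^{-b}$. The right side of (13) is therefore at least $\log b-4$ for all sufficiently large $b$. ∎
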